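# When Is Age-Optimal Preemption a Threshold Decision?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a generate-at-will source that updates a monitor through a slotted preemptive server. The service times are i.i.d. copies of $Y$, with $\mathbb E[Y]<\infty$ and $p_1=\mathbb P(Y=1)>0$. Banerjee and Ulukus showed that the decision to keep serving a packet has a threshold in the monitor's age in two cases: in the last possible service slot, and in a truncated model under assumptions on the value iterates. We determine how far this structure extends without such assumptions. Let $\ell\le\min\{\mathbb E[Y],1/p_1\}$ be the least mean time to a delivery under restarts, and let $g$ be the minimum average age. We prove that a threshold exists at every packet age $b\ge\ell-1$, and that this boundary is sharp. For every $b$ and every $p_1<1/(b+1)$, any sequence of $\lfloor b/2\rfloor+1$ decisions is uniquely optimal at packet age $b$ and consecutive monitor ages, for some bounded service time with strictly increasing hazard rate. Nevertheless, at every packet age, the threshold structure holds outside a single window of width $5g/2$. The constant $5/2$ cannot be replaced by any number below $1$.

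## I. Introduction

We consider a source whose samples reach a monitor through a single server. In each slot, a sampler-scheduler pair may let the packet in service continue, or discard it and start a fresh one. The packet in service may be close to completion, but it carries older information. The objective is to minimize the long-run average age of information at the monitor. When the monitor is very stale, a quick delivery should matter more than a fresh one. Thus, one expects a threshold structure: if a packet of a given age is worth keeping at some monitor age, it should be worth keeping at every larger monitor age.

Banerjee and Ulukus [1] formulate this problem as a Markov decision process (MDP), and give the threshold structure in two cases. For service times bounded by $L$, it holds at packet age $L-1$ [1, Thm. 7]. When the monitor's age is also truncated, it holds at all packet ages under either of two assumptions [1, Thm. 8]. Both assumptions constrain every iterate of the relative value iteration, and the first also requires a nondecreasing hazard rate.

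Other works study related models. Reference [2] optimizes waiting under a fixed preemption cutoff, and [3] shows that a fixed cutoff is optimal for the peak age. Reference [4] obtains threshold structures when update sizes are known. References [5], [6] treat general service times in continuous time with action costs. They prove that constant thresholds are optimal for exponential service, and compute age-dependent preemption boundaries numerically for other distributions. Reference [7] observes that general service times can call for more complex policies, and evaluates a class of multi-threshold policies. To our knowledge, no earlier work determines where the threshold structure of [1] holds for general service times, or how badly it can fail.

In this paper, we answer both questions for the untruncated MDP of [1]. First, we prove the threshold structure at every packet age $b\ge\ell-1$, where $\ell$ is the optimal mean completion time under restarts of Luby, Sinclair and Zuckerman [8]. Next, we show that at any packet age all violations lie in one window of width $5g/2$, where $g$ is the minimum average age. Then, we construct service times showing that the first result is sharp and that the second is sharp up to its constant. In particular, $p_1\ge1/2$ is the weakest condition on $p_1$ that guarantees the threshold structure at all packet ages, and an increasing hazard rate alone does not guarantee it. Our constructions concern exact optimality; we do not claim that threshold policies lose much on them.

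## II. System Model and Problem Formulation

We use the model of [1]. Service times are i.i.d. copies of a positive integer random variable $Y$, with $p_k=\mathbb P(Y=k)$. Throughout, $p_1>0$ and $\mathbb E[Y]<\infty$. Let $L\le\infty$ be the supremum of the support. Write $S_k=\mathbb P(Y>k)$, and let $q_{k+1}=p_{k+1}/S_k$, $0\le k<L$, be the hazard rates.

*State:* The state is $(v_1,v_2)$, where $v_1$ is the monitor's age and $v_2$ is the age of the packet in service, with $1\le v_2\le v_1$ and $v_2<L$. An empty server is denoted by $(v_1,\infty)$.

*Action:* Action $0$ leaves an empty server idle. Action $1$ starts a fresh packet, of age $0$, and discards any packet in service. Action $2$ continues the current packet.

*Transition probabilities:* A packet of age $k$ that is served in a slot is delivered with probability $q_{k+1}$, and the next state is then $(k+1,\infty)$. Otherwise, the next state is $(v_1+1,k+1)$. Idling leads to $(v_1+1,\infty)$.

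*Cost:* A slot costs $v_1$. The minimum average age over all causal policies is

$$g=\inf_\pi\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E_\pi[v_1(t)].\tag{1}$$

For $1\le b<L$, we call the states $(x,b)$, $x\ge b$, *row* $b$. It is a *threshold row* if optimality of action $2$ at $(x,b)$ implies its optimality at $(x',b)$ for every $x'>x$. Optimal actions are defined through Lemma 1 below.

Finally, as in [8], we define

$$\ell=\min_{1\le\theta\le L}\frac{\mathbb E[\min\{Y,\theta\}]}{\mathbb P(Y\le\theta)}.\tag{2}$$

We allow $\theta=\infty$ when $L=\infty$, so the minimum is attained. The choices $\theta=1$ and $\theta=L$ give $\ell\le\min\{1/p_1,\mathbb E[Y]\}$.

## III. Structure of the Optimal Scheduling Algorithm

We begin with the optimality equation. The concavity argument follows [1, Thm. 3], and the passage to the limit is the standard vanishing discount method [9]. We add a fictitious empty state of age $0$, which lets us bound the slope of the value function.

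**Lemma 1.** *There are functions $h,Q,V$ such that, for integers $0\le k\le x$ with $k<L$,*

$$\begin{aligned}Q(x,k)&=x-g+q_{k+1}h(k+1)+(1-q_{k+1})V(x+1,k+1),\\ h(x)&=Q(x,0),\qquad V(x,k)=\min\{h(x),Q(x,k)\}\ge0.\end{aligned}\tag{3}$$

*The function $h$ is concave and nondecreasing, with $h(0)=0$ and $h(1)=g\le1/p_1$.*

**Proof:** Consider the $\alpha$-discounted problem with actions $1$ and $2$. Let $H_n,Q_n,V_n$ be its value iterates started from zero, where $H_n$ corresponds to an empty server. By induction, they are concave and nondecreasing in $x$, and $H_n(k)\le V_n(x,k)\le H_n(x)$. The inductive step for the lower bound is

$$Q_n(x,k)\ge k+\alpha H_{n-1}(k+1)\ge H_n(k).$$

The limits $H^\alpha,V^\alpha$ inherit these properties. In particular, $V^\alpha(1,1)=H^\alpha(1)$, so $H^\alpha(0)=\alpha H^\alpha(1)$. Always preempting from age $1$ keeps the mean age at most $1/p_1$. Thus,

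$$H^\alpha(1)-H^\alpha(0)=(1-\alpha)H^\alpha(1)\le1/p_1.$$

Concavity now gives $0\le V^\alpha(x,k)-H^\alpha(0)\le x/p_1$. Subtract $H^\alpha(0)$ and take a pointwise convergent subsequence as $\alpha\uparrow1$. This proves the lemma with $g'=h(1)$ in place of $g$.

Idling costs no less than action $1$, because $h(x)\le x-g'+h(x+1)$. Also, $V(x,k)\le g'x$. Summing (3) along any policy therefore gives

$$\sum_{t=1}^T\mathbb E[v_1(t)]\ge Tg'-g'\,\mathbb E[v_1(T+1)].$$

If the average age is finite, then $\liminf_T\mathbb E[v_1(T+1)]/T=0$, so that average is at least $g'$. A policy that attains the minima in (3) has average age at most $g'$, since $V\ge0$. Hence $g'=g$. $\blacksquare$

We fix any solution with these properties, and call an action *optimal* if it attains the minimum. Thus, action $2$ is optimal at $(x,b)$ exactly when $Q(x,b)\le h(x)$. We extend $h$ to $[0,\infty)$ by linear interpolation, let $s$ be its right derivative, and put

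$$\gamma=g-\ell,\qquad f(y)=h(y)-\ell y,\qquad e(y)=s(y)-\ell.$$

By (3), the excess cost of idling at an integer age $y$ satisfies

$$c(y):=y-g+s(y)\ge q_1\big(h(y+1)-h(1)\big).\tag{4}$$

Next, we group consecutive service slots, as in the optimal stopping reduction of [5], [6]. A *run* $\sigma=(k,\tau)$, with $1\le\tau\le L-k$, serves a packet of age $k$ for at most $\tau$ more slots. Let $R$ have the law of $Y-k$ given $Y>k$, and let $Z=\min\{R,\tau\}$. Define

$$F=\mathbb P(R\le\tau),\qquad m=\mathbb E[Z],\qquad \kappa=\frac{\mathbb E[Z(Z-1)]}{2m}.$$

We add the subscript $\sigma$ when needed. Note that $(m-1)/2\le\kappa\le(\tau-1)/2$ and $(1-F)\tau\le m$. The *gain* of the run at monitor age $x$ is

$$G_\sigma(x)=h(x)-m(x-g+\kappa)-\mathbb E[h(k+R);R\le\tau]-(1-F)h(x+\tau).\tag{5}$$

When $\tau=\infty$, terms with the factor $1-F$ are zero, and $G_\sigma=-\infty$ if $\kappa=\infty$. Unrolling (3) gives

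$$h(x)-Q(x,k)=\max_\tau G_{(k,\tau)}(x).\tag{6}$$

The maximum is attained by serving one slot and then following optimal actions until the first preemption. If there is no preemption, the remainder in the unrolling vanishes, because $V(x,k)\le gx$ and $\mathbb E[Y]<\infty$. For $k=0$, the left side of (6) is zero. Hence $G_{(0,\theta)}\le0$ at all integers, and by interpolation on $[0,\infty)$.

We will use three consequences of (5). For integer $x$, telescoping gives

$$G_\sigma(x)=\sum_{0\le j<\tau}\mathbb P(R>j)\Big[q_{k+j+1}\big(h(x+j+1)-h(k+j+1)\big)-c(x+j)\Big].\tag{7}$$

If $\kappa<\infty$, then for integer $x$,

$$G_\sigma(x+1)-G_\sigma(x)=s(x)-(1-F)s(x+\tau)-m.\tag{8}$$

If also $F>0$, put $\ell_\sigma=m/F$ and $\bar f_\sigma=\mathbb E[f(k+R)\mid R\le\tau]$. Then, for real $x$,

$$\begin{aligned}G_\sigma(x)&=f(x)-(1-F)f(x+\tau)-FP_\sigma(x),\\ P_\sigma(x)&=\bar f_\sigma+\ell_\sigma(x-\gamma+\kappa)-\ell(x-k).\end{aligned}\tag{9}$$

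The next lemma shows that $h$ stays close to a line of slope $\ell$.

**Lemma 2.** *For all $y\ge0$, we have $\ell\le s(y)\le g<2\ell$ and*

$$0\le f(y)\le f(\ell)+\ell(\ell-1-\gamma)<\ell^2.\tag{10}$$

**Proof:** By concavity, $s$ decreases from $s(0)=g$ to a limit $s_\infty$. Choose a run $(0,\theta)$ with zero gain at the integer $y+1$. Its gain at $y$ is at most zero, so (8) and (2) give

$$s(y)\ge F\ell+(1-F)s_\infty,\qquad F\ge p_1.$$

If $s_\infty<\ell$, this implies $s(y)\ge s_\infty+p_1(\ell-s_\infty)$ for every $y$, which is impossible. Thus, $f$ is concave and nondecreasing, with $0\le f(y)\le\gamma y$.

Now take $\sigma=(0,\theta)$, where $\theta$ attains (2), and let $\mu=\mathbb E[Y\mid Y\le\theta]$. Since $F\mu\le m=F\ell$, we have $\mu\le\ell$. For $1\le k<\theta$, (2) gives

$$\sum_{k\le j<\theta}S_j=m-\mathbb E[\min\{Y,k\}]\le\ell\,\mathbb P(k<Y\le\theta).$$

Summing over $k$ yields $\kappa\le\mu-1\le\ell-1$. Jensen's inequality gives $\bar f_\sigma\le f(\mu)\le f(\ell)$. Since $G_\sigma\le0$, (9) implies

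$$f(y)\le(1-F)f(y+\theta)+F\big[f(\ell)+\ell(\ell-1-\gamma)\big].$$

Iterating proves the middle inequality of (10), as $f$ grows at most linearly. The last inequality follows from $f(\ell)\le\gamma\ell$. Taking $y=\ell$ gives $\gamma\le\ell-1$, so $g<2\ell$. $\blacksquare$

By (4), it follows that $c(y)>0$ for every integer $y\ge1$. We can now prove our first result.

**Theorem 1.** *Every row $b\ge\ell-1$ is a threshold row.*

**Proof:** Suppose that action $2$ is optimal at $(x,b)$. By (6), some run $\sigma=(b,\tau)$ has $G_\sigma(x)\ge0$. Put $r=h(x+1)-h(b+1)$. By concavity, each difference of values of $h$ in (7) is at most $r$. Since $c>0$, we must have $r>0$.

As $b+1\ge\ell$, Lemma 2 gives

$$r\le h(x+1)-h(\ell)\le\ell(x-\gamma)\le\ell\,c(x+j),\qquad j\ge0.$$

Substituting in (7), we obtain $0\le G_\sigma(x)\le r(F-m/\ell)$. Hence $m\le F\ell$. By (8) and concavity, for every integer $y\ge x$,

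$$G_\sigma(y+1)-G_\sigma(y)\ge Fs(y)-m\ge F\ell-m\ge0.$$

Thus, $G_\sigma(x')\ge0$ for all $x'>x$, and (6) completes the proof. $\blacksquare$

Since $\ell\le\mathbb E[Y]\le L$, Theorem 1 contains [1, Thm. 7]. It also applies to unbounded service times.

In the remaining rows, the gain of a useful run need not be monotone. We next show that it can change the decision only over a limited range of monitor ages.

**Theorem 2.** *In any row $b$, if action $2$ is optimal at $(x,b)$, then it is optimal at $(x',b)$ for every $x'\ge x+5g/2$.*

**Proof:** For $t>0$, the function $\Psi_t(y)=f(y)-te(y)$ is nondecreasing. Every run with $F>0$ and $\kappa<\infty$ satisfies

$$\Psi_{\ell_\sigma}(y)\le P_\sigma(y)+\frac{G_\sigma(y)}{F}\le\Psi_{\ell_\sigma}(y+m).\tag{11}$$

Both bounds follow from (9). For the first, use $f(y+\tau)\le f(y)+\tau e(y)$ and $(1-F)\tau\le m$. For the second, use $f(y+\tau)\ge f(y+m)$ and $f(y)\le f(y+m)-me(y+m)$.

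Suppose that action $2$ is optimal at $(x,b)$ but not at $(x',b)$, where $w=x'-x\ge5g/2$. Theorem 1 gives $b<\ell$. We compare two runs.

By (6), there is a run $A=(b,\tau)$ with $G_A(x)\ge0>G_A(x')$. It has $F_A>0$, by (7) and $c>0$. Next, a packet started at monitor age $z=x'-b$ and handled optimally is preempted at packet age $b$ or earlier. Hence there is a run $B=(0,\theta)$ with $\theta\le b$ and $G_B(z)=0$. Define

$$\varepsilon=\ell_B-\ell\ge0,\qquad d=\ell_B-\ell_A,\qquad D=b+m_A,\qquad y=x+m_A,$$

$$X=x-\gamma+\frac{m_A-1}{2}+e(y),\qquad W=w-e(y).$$

Both $W$ and $z-\gamma$ are at least $w-\gamma\ge3g/2+\ell>2g$. Since $G_B\le0$ everywhere and $z+m_B\le x'$, (11) gives

$$P_A(x)\le\Psi_{\ell_A}(y),\qquad P_B(y)\ge\Psi_{\ell_B}(y),\tag{12}$$

$$P_A(x')\ge\Psi_{\ell_A}(x'),\qquad P_B(z)\le\Psi_{\ell_B}(x').\tag{13}$$

First, we bound $\varepsilon$. From (9), (13) and (10),

$$\varepsilon(z-\gamma)-\ell\gamma\le P_B(z)\le f(x')<\ell^2.$$

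Therefore,

$$\varepsilon(z-\gamma)<g\ell,\qquad \varepsilon<\ell/2.\tag{14}$$

Second, we bound $d$ from below. We have $\bar f_B\le f(b)\le\bar f_A$, $\kappa_B\le(b-1)/2$ and $\kappa_A\ge(m_A-1)/2$. Thus, (12) and (9) give

$$0\le P_B(y)-P_A(x)+de(y)\le dX-\frac{(\ell-\varepsilon)D}{2}.\tag{15}$$

The second inequality of (12), together with $\bar f_B\le f(y)$, also gives $\ell_B(X+D/2)\ge\ell y\ge\ell D$. Since $\ell_B<2\ell$, we get $X>0$. Then (15) implies $d>0$, and so $m_A\le\ell_A<\ell_B<3\ell/2$.

Third, we bound $d$ from above. The affine functions $P_A$ and $P_B$ have slopes $\varepsilon-d$ and $\varepsilon$. Hence (12) and (13) give

$$\varepsilon D-dw=P_A(x')-P_A(x)+P_B(y)-P_B(z)\ge d\big(e(x')-e(y)\big).$$

Since $e(x')\ge0$, it follows that $dW\le\varepsilon D$. Combining this with (15), we obtain $W(\ell-\varepsilon)\le2\varepsilon X$.

Finally, substitute $X=(z-\gamma)-W+b+(m_A-1)/2$ and use (14):

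$$W\ell\le2\varepsilon(z-\gamma)+\varepsilon(2b+m_A-1-W)<2g\ell+\varepsilon(7\ell/2-W).$$

As $W>2g$, the last bracket must be positive. Using $\varepsilon<\ell/2$ and $\ell\le g$, we then get $W<4g/3+7\ell/6\le3g/2+\ell$. This contradicts the lower bound on $W$. $\blacksquare$

We now turn to the limits of Theorems 1 and 2. We perturb a geometric service time so that all cutoffs are nearly tied around a large monitor age $N$. The choice among them is then governed by a deterministic dynamic program. The next lemma shows that we can prescribe the decisions of this program.

Fix an integer $b\ge1$ and a real $\lambda>b+1$. Put $\beta=1-1/\lambda$ and $n=\lfloor b/2\rfloor$. We call $(a_0,\dots,a_b)\in\{1,2\}^{b+1}$ a *pattern* if $a_i=2$ for $i<b-n$. Thus, $a_0=2$, and the last $n+1$ entries are arbitrary.

**Lemma 3.** *For every pattern, there are a sequence $(\phi_k)_{k\ge0}$, with $\phi_0=0$ and bounded increments, and a function $U$ of at most linear growth on the integers $z\ge-b$, such that*

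$$U(z)=\sup_{\theta\in\mathbb N}J(z,\theta),\qquad J(z,\theta)=\sum_{k<\theta}\beta^k(kz+\phi_k)+\beta^\theta U(z+\theta).\tag{16}$$

*Here $\mathbb N=\{1,2,\dots\}$. Moreover, for $0\le i\le b$ and $z=i-b$:*

*(i) $J(z,\theta)<J(z,b)$ for every $\theta<b$.*

*(ii) $\sup_{\theta>b}J(z,\theta)-J(z,b)$ is positive if $a_i=2$, and negative if $a_i=1$.*

**Proof:** Put $M=\sum_{k\ge0}k\beta^k=\lambda(\lambda-1)$, $\rho(\theta)=\theta\beta^\theta$, and $t_j=(\lambda-1-b)(1-\beta^j)$. Direct calculation gives

$$\sum_{k<\theta}k\beta^k+\beta^\theta M=M-\lambda\rho(\theta),\qquad b+\beta(M-\lambda t_j)=M-\lambda t_{j+1}.\tag{17}$$

*Choice of cutoffs.* Since $n+1\le b$ and $\beta>b/(b+1)$, Bernoulli's inequality gives

$$t_{n+1}\le b\Big(1-\frac{b+1}{\lambda}\Big)\le b\beta^{b+1}<\rho(b)<\rho(b+1).$$

For $1\le j\le n$, it also gives

$$\beta^j(1+\beta)\ge\frac{(b+2)(2b+1)}{2(b+1)^2}\ge1,$$

which implies $t_j\le\beta t_{j+1}$. Let $\theta_j$ be the least $\theta>b+1$ with $\rho(\theta)<t_{j+1}$. As $\rho(\theta_j)>\beta\rho(\theta_j-1)\ge\beta t_{j+1}$, the numbers $\rho_j=\rho(\theta_j)$ satisfy

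$$t_j<\rho_j<t_{j+1},\qquad1\le j\le n.\tag{18}$$

In particular, the $\theta_j$ are distinct. We also set $\rho_0=0$.

*Choice of the value function.* Let $\delta>0$ be small. We construct a function $\bar U$ on the nonnegative integers, and write $\nabla\bar U(z)=\bar U(z+1)-\bar U(z)$. Set $\bar U(z)=M(z-b)$ for $z\ge b$, and let

$$\Gamma(i)=b(i-b)+\phi_b-\bar U(i)+\beta\bar U(i+1).$$

Choose $\phi_b,\bar U(b-1),\dots,\bar U(b-n)$, in this order, so that for $b-n\le i\le b$ we have $\Gamma(i)=\delta$ if $a_i=2$, and $\Gamma(i)=-\delta$ if $a_i=1$. For $0\le j\le n$, let $\Lambda_j$ be the line of slope $M-\lambda\rho_j$ through $(b-j,\bar U(b-j))$. Set $\bar U=\Lambda_n$ on $0\le z<b-n$.

All these quantities depend continuously on $\delta$, and

$$\Gamma(i)-\Gamma(i+1)=\nabla\bar U(i)-b-\beta\nabla\bar U(i+1).\tag{19}$$

At $\delta=0$, (17) and (19) give $\nabla\bar U(b-j)=M-\lambda t_j$ for $0\le j\le n$. By (18), for small $\delta$ the function $\bar U$ is therefore convex, and each $\Lambda_j$ supports it. Hence $\bar U=\max_j\Lambda_j$, with increments in $[M-\lambda\rho_n,M]$.

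Also at $\delta=0$, the right side of (19) is positive for $i<b-n$. Indeed, $\nabla\bar U(i)>M-\lambda t_{n+1}$ and $\nabla\bar U(i+1)\le M-\lambda t_n$. Since $\Gamma(b-n)=0$ at $\delta=0$, for small $\delta$ we have

$$\Gamma(i)>2\delta,\qquad0\le i<b-n.\tag{20}$$

*Choice of the coefficients.* Set $U=\bar U$ on $z\ge1$. We specify $\phi$ through its partial sums $\Phi_\theta=\sum_{k<\theta}\beta^k\phi_k$. The set

$$\Theta=\{b,b+1\}\cup\{\theta>b+1:\rho(\theta)<\rho(b)\}$$

is cofinite and contains $\theta_1,\dots,\theta_n$. For $\theta\in\Theta$, (17) shows that $J(\cdot,\theta)$ is affine on $z\ge0$, with slope $M-\lambda\rho(\theta)$. Its intercept can be set freely through $\Phi_\theta$. We require:

- $J(z,\theta_j)=\Lambda_j(z)$ for $z\ge0$ and $1\le j\le n$;
- $J(0,b)=\bar U(0)+\delta$ and $\Phi_{b+1}=\Phi_b+\beta^b\phi_b$;
- $J(0,\theta)=\Lambda_0(0)$ for all other $\theta\in\Theta$.

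For large $k$, these choices give $\phi_k=\Lambda_0(k)-\beta\Lambda_0(k+1)$. Thus, $\phi$ has bounded increments.

On $z\ge0$, the lines in the third item lie at or below $\Lambda_0$, and converge to it as $\theta\to\infty$. The two lines in the second item are at most $\bar U(0)+2\delta$ at $z=0$. Their slopes are at most $M-\lambda\rho(b)<M-\lambda\rho_n$, so they lie below $\bar U$ on $z\ge1$ when $\delta$ is small. Hence

$$U(z)=\sup_{\theta\in\Theta}J(z,\theta),\qquad z\ge1.$$

We use this same equation to define $U(0),U(-1),\dots,U(-b)$ in turn. In particular, $\bar U(0)\le U(0)\le\bar U(0)+2\delta$.

For each of the finitely many $\theta\notin\Theta$, the difference $U(z)-J(z,\theta)$ has positive slope $\lambda\rho(\theta)$ on $z\ge b$. We can therefore take $\Phi_\theta$ so negative that $J(z,\theta)\le U(z)$ for all $z\ge-b$, and $J(z,\theta)<J(z,b)$ for $-b\le z\le0$. This proves (16) and (i).

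*Verification of the pattern.* For $0\le i\le b$,

$$J(i-b,b+1)-J(i-b,b)=\beta^b\big(\Gamma(i)+\bar U(i)-U(i)\big).$$

By the choice of $\Gamma$ and by (20), this is positive if $a_i=2$ and negative if $a_i=1$.

When $a_i=1$, we have $i-b\ge-n$, and we must still exclude the cutoffs $\theta\in\Theta$ with $\theta>b+1$. For these, $J(0,\theta)\le\bar U(0)=J(0,b)-\delta$. For $-n\le z<0$, the increment of $J(\cdot,\theta)-J(\cdot,b)$ from $z$ to $z+1$ equals

$$\lambda\big(\rho(b)-\rho(\theta)\big)+\beta^b\big(M-\nabla\bar U(z+b)\big)-\beta^\theta\big(M-\nabla\bar U(z+\theta)\big).$$

This is nonnegative, since $M-\nabla\bar U$ is nonnegative and nonincreasing. Thus, $J(z,\theta)\le J(z,b)-\delta$ for $-n\le z\le0$, which proves (ii).

Finally, subtract $\phi_0$ from every $\phi_k$, and $\lambda\phi_0$ from $U$. Every $J(z,\theta)$ decreases by $\lambda\phi_0$, so all the conclusions are preserved. $\blacksquare$

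Next, we realize this dynamic program by a service time distribution.

**Theorem 3.** *Let $b\ge1$ and $\lambda>b+1$, and let $(a_0,\dots,a_b)$ be a pattern. For every sufficiently large integer $N$, there is a bounded service time with*

$$1/\lambda=q_1<q_2<\dots<q_L=1$$

*for which $a_i$ is the only optimal action at $(N+i,b)$, for $0\le i\le b$. Every deterministic stationary policy that attains (1) takes these actions.*

**Proof:** Take $\phi$ from Lemma 3, and set

$$q_{k+1}=\min\Big\{1,\ \frac1\lambda\Big(1+\frac kN+\frac{\phi_k}{N^2}\Big)\Big\},\tag{21}$$

up to the first index $L$ with $q_L=1$. Below, $C$ denotes constants that do not depend on $N$, and $N$ is large. The hazard rates are strictly increasing, and $L/N\to\lambda-1>1$. Also, $S_k\le\beta^k$ and $0\le\lambda q_{k+1}-1\le4k/(3N)$.

These bounds give $\lambda\mathbb P(Y\le\theta)\le\mathbb E[\min\{Y,\theta\}]+C/N$. Hence

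$$\lambda-C/N\le\ell\le g\le\lambda.\tag{22}$$

By Lemma 2, the function $u(y)=\lambda y-h(y)$ has increments in $[0,C/N]$. It satisfies $u(0)=0$ and $u(1)=\lambda-g$. Put $K(y,\theta)=u(y)+G_{(0,\theta)}(y)$. From (5) and (6), we have $u(y)=\max_{\theta\le L}K(y,\theta)$, where

$$\begin{aligned}K(y,\theta)&=\sum_{k<\theta}S_k\big[(\lambda q_{k+1}-1)y-k\big]+S_\theta u(y+\theta)+E_\theta,\\ E_\theta&=\sum_{k<\theta}S_k\big[q_{k+1}u(k+1)-u(1)\big].\end{aligned}\tag{23}$$

We first show that $E_\theta$ is negligible. Since $u(y)\le Cy/N$, we have $|E_\theta|\le C/N$. For $y\le N/2$, the bracket in the first line of (23) is at most $-k/3$. Moreover, $S_\theta u(y+\theta)\le\beta u(y+1)+C/N$. Thus, for $\theta\ge2$,

$$K(y,\theta)\le K(y,1)-\beta/3+C/N<K(y,1).$$

It follows that $u(y)=\beta u(y+1)+E_1$ for $y\le N/2$, so $\nabla u(y)=\beta\nabla u(y+1)$ for $y+1\le N/2$. Consequently, $u(y)\le C\beta^{N/4}$ for $y\le N/4$. Using $S_k\le\beta^k$ for the remaining terms of $E_\theta$, we get

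$$\max_\theta|E_\theta|\le C\beta^{N/4}.$$

Now rescale around age $N$. For $z\ge-b$, let

$$U_N(z)=Nu(N+z),\qquad J_N(z,\theta)=NK(N+z,\min\{\theta,L\}).$$

For $k<L-1$, (21) gives

$$N\big[(\lambda q_{k+1}-1)(N+z)-k\big]=kz+\phi_k+\phi_kz/N.$$

For fixed $z$, the term $k=L-1$ contributes $O(N^2\beta^L)$ to $J_N$. The functions $U_N$ are nonnegative, with increments in $[0,C]$. Equation (23) gives $U_N(0)\le C+\beta U_N(0)$, so $U_N(0)$ is bounded.

Every subsequence thus has a further subsequence along which $U_N$ converges pointwise to some $U'$ of at most linear growth. We have $S_k\to\beta^k$, $S_k\le\beta^k$ and $|\phi_k|\le Ck$. Therefore, for each $z$, $J_N(z,\theta)$ converges uniformly in $\theta$ to the expression in (16) with $U'$ in place of $U$. In particular, $U'$ solves (16).

Subtracting the two equations gives

$$|U-U'|(z)\le\sup_\theta\beta^\theta|U-U'|(z+\theta).$$

The finite number $\sup_z\beta^{z/2}|U-U'|(z)$ is then at most $\beta^{1/2}$ times itself. Hence $U'=U$, and $J_N(z,\cdot)\to J(z,\cdot)$ uniformly along the whole sequence. Properties (i) and (ii) consequently hold for $J_N$ when $N$ is large.

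By (7), for $b<\theta\le L$,

$$K(y,\theta)-K(y,b)=S_b\,G_{(b,\theta-b)}(y+b).$$

Take $y=N+i-b$. Property (ii) and (6) show that $a_i$ is the only optimal action at $(N+i,b)$.

It remains to show that an optimal policy cannot avoid these states. Let $\pi$ be a deterministic stationary policy with average age $g$. Its time-averaged state distributions are tight, and any limit point $\nu$ is invariant, with mean age at most $g$. The relative value function is $\nu$-integrable, since it lies between $0$ and $gv_1$. Integrating (3) shows that $\pi$ uses only optimal actions on the support of $\nu$. In particular, it does not idle there, as $c>0$. This support is closed under transitions of positive probability.

Because the hazard rates increase strictly, $\theta=L$ is the only minimizer in (2). By (9) and (10), $G_{(0,\theta)}(y)\to-\infty$ as $y\to\infty$ for each $\theta<L$. So, along a sequence of failed attempts, $\pi$ eventually starts a packet that it never preempts. Since $p_k>0$ for all $k\le L$, the support contains every empty state of age $1,\dots,L$. This includes the ages $N-b,\dots,N$. By (i), a packet started at age $N+i-b$ is not preempted before packet age $b$. Hence $(N+i,b)$ is in the support, and $\pi$ takes action $a_i$ there. $\blacksquare$

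Theorem 3 shows that the hazard rate condition in [1, Assumption 1] is not sufficient by itself for the threshold structure of the untruncated MDP. It also gives the exact boundary of Theorem 1.

**Corollary 1.** *For an integer $b\ge1$ and a real $\lambda\ge1$, the following are equivalent:*

*(a) $\lambda\le b+1$.*

*(b) Row $b$, when it exists, is a threshold row for every service time with $p_1=1/\lambda$.*

*(c) Row $b$, when it exists, is a threshold row for every service time with $\mathbb E[Y]\le\lambda$.*

*The equivalence also holds within the class of bounded service times with strictly increasing hazard rates.*

**Proof:** Since $\ell\le\min\{1/p_1,\mathbb E[Y]\}$, Theorem 1 shows that (a) implies (b) and (c). If $\lambda>b+1$, apply Theorem 3 with $a_0=2$ and $a_b=1$. The resulting distribution has $p_1=1/\lambda$ and $\mathbb E[Y]\le\sum_k\beta^k=\lambda$, and row $b$ is not a threshold row. $\blacksquare$

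In particular, all rows are threshold rows if $p_1\ge1/2$ or $\mathbb E[Y]\le2$, and neither constant can be relaxed. Finally, we show that Theorem 2 has the right order, both for the width of the window and for the number of switches in it.

**Corollary 2.** *The optimal policy that breaks ties in favor of action $2$ changes its action at most $\lceil5g/2\rceil+1$ times along any row. Conversely, there are bounded service times with strictly increasing hazard rates and arbitrarily large $g$ for which it changes more than $(g-1)/2$ times along one row. For the same class, the constant $5/2$ in Theorem 2 cannot be replaced by any number below $1$.*

**Proof:** For the upper bound, apply Theorem 2 at the first state of the row where action $2$ is optimal, if there is one. For the lower bounds, take $\lambda=b+3/2$ in Theorem 3. By (22), $b+1<g<b+2$ for large $N$. An alternating pattern gives $\lfloor b/2\rfloor+1>(g-1)/2$ changes. A pattern with $a_b=1$ makes action $2$ optimal at $(N,b)$ but not at $(N+b,b)$, and $b/g\to1$ as $b\to\infty$. $\blacksquare$

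## IV. Numerical Results

The construction in Theorem 3 uses large monitor ages, but the threshold structure can also fail at the smallest ones. Consider the service time statistics

$$[p_1,\dots,p_6]=[0.01,\ 0.04,\ 0,\ 0,\ 0,\ 0.95],$$

for which $\ell=\mathbb E[Y]=5.79$. Give a packet started at monitor age $y$ the cutoff $2$ if $y=1$, the cutoff $1$ if $y=2$, and the cutoff $6$ if $y\ge3$. Solving the linear equations of this policy gives, to four decimals, $g=h(1)=8.2500$, $h(2)=15.6931$, and $h(y)=5.79y+4.7114$ for $y\ge3$. The table lists the cost $h(y)-G_{(0,\theta)}(y)$ of each relevant cutoff.

| Starting age | $\theta=1$ | $\theta=2$ | $\theta=6$ |
|---|---|---|---|
| $y=1$ | 8.369 | **8.250** | 10.501 |
| $y=2$ | **15.693** | 15.741 | 16.291 |
| $y=3$ | 22.425 | 23.231 | **22.081** |

For $y\ge3$, the costs of the cutoffs $1$ and $2$ grow faster than that of the cutoff $6$. The cutoffs $3$, $4$ and $5$ only add slots of zero hazard rate to the cutoff $2$, so they are worse by (7). Thus, this policy solves (3) and is optimal. In row $1$, it continues at $v_1=2$, preempts at $v_1=3$, and continues at every $v_1\ge4$.

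Next, we apply Theorem 1 to the four statistics used for the policy comparison in [1, Sec. IV]:

- For $[0.7,\ 0.1,\ 0.2]$, we have $\ell=10/7$, so every row is a threshold row.
- For $[0.4,\ 0.2,\ 0.2,\ 0.2]$, $[0.05,\ 0.5,\ 0.1,\ 0.3,\ 0.05]$ and $[0.3,\ 0.25,\ 0.1,\ 0.3,\ 0.05]$, we have $\ell=2.2$, $2.8$ and $2.55$, respectively. Thus, every row $b\ge2$ is a threshold row.

These conclusions follow from (2) alone and require no value iteration.
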